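\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,tcolorbox,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\SL}{\mathcal{S}_{\mathrm{SL}}}
\newcommand{\CC}{\mathcal{C}(A,\alpha,\beta)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Straight-Line Generative Flows:\\ An Occupation-Time Proof of Impossibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic process $X_\bullet$ with $(X_0,X_1)\sim P_0\otimes P_1$ induces a generative flow through its conditional velocity $v_t(x)=\E[\dot X_t\mid X_t=x]$. Tsimpos, Sharp and Marzouk showed that on the real line this flow cannot be straight when the source is Frostman, the sample paths have a controlled modulus of continuity, and the target has sufficiently little mass between two modes. We give a short, self-contained proof. Its core is a two-line deterministic estimate that bounds the starting point of a path in terms of the time the path spends between two flow lines. The mean of this time is at most the mass between the modes, and one union bound finishes the argument. The proof gives an explicit threshold and removes the absolute continuity and positivity assumptions on both endpoint measures.
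\end{abstract}

\section{Introduction}

Stochastic interpolants~\cite{ABV}, flow matching~\cite{Lipman} and rectified flow~\cite{Liu} all build a sampler from a process $X_\bullet=(X_t)_{t\in[0,1]}$ that joins a source $P_0$ to a target $P_1$. The sampler is the time-one map of the ordinary differential equation (ODE)
\begin{equation}\label{eq:ode}
\partial_t\phi_t(x)=v_t(\phi_t(x)),\qquad \phi_0(x)=x,\qquad v_t(x)=\E[\dot X_t\mid X_t=x].
\end{equation}
If every \emph{flow line} $t\mapsto\phi_t(x)$ is affine, a single Euler step solves~\eqref{eq:ode} exactly. Displacement interpolation~\cite{McCann} has this property, but presupposes a transport map. Independent endpoints, by contrast, cost nothing to sample, so one would like to have both straightness and independence.

Building on an Eulerian description of straightness~\cite{TM}, Tsimpos, Sharp and Marzouk~\cite{TSM} achieved both for Gaussian endpoints. Their main result, the final theorem of their Section~4.2, goes the other way: it rules out straight flows to one-dimensional targets with well-separated modes, within any fixed class of processes with controlled modulus of continuity. Separated modes were already known to force a large Lipschitz constant on a generator~\cite{Salmona}. The obstruction of~\cite{TSM} is different, since it holds however large the Lipschitz constant of $v$ may be.

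The only earlier proof we know is the one in~\cite[Appendix~D]{TSM}. It finds a space-time trapezoid of small mass, the \emph{low-go zone}, which independence forces many paths to cross. Most of the work lies in showing that crossings are rare. An up-crossing lemma is proved by optimizing over a time mesh and is then extended to moving intervals. Time is split into an early and a late part. The late part has two cases, according to the shape of the trapezoid, and the early part needs a second optimization. Finally, the splitting time is balanced against the mass of the zone. We avoid these steps by asking about one path at a time:

\begin{tcolorbox}[colback=white,colframe=black,left=1mm,right=1mm,top=1mm,bottom=1mm]
\emph{If a path crosses the low-go zone and spends total time $L$ in it, where can it have started?}
\end{tcolorbox}

This note makes two \textbf{contributions}.
\begin{enumerate}
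\item \textbf{A crossing inequality.} Suppose the zone has width at least $gt$ at time $t$ and the path has modulus of continuity $\kappa$. For a suitable direction of crossing, the path must start within $\kappa(\kappa(L)/g)$ of the zone (Proposition~\ref{prop:crossing}).
\item \textbf{A short proof of impossibility.} The main theorem of~\cite{TSM} follows by a union bound over four events, under weaker hypotheses and with an explicit threshold (Theorem~\ref{thm:main} and Corollary~\ref{cor:TSM}).
\end{enumerate}

We owe to~\cite{TSM} the low-go zone, the importance of its linear widening, the use of independence to force crossings, and the role of the Frostman condition at $t=0$. Estimating a hitting probability through a mean occupation time is a standard device in probability. What we add is the pathwise inequality, together with the choice of direction that makes it valid. Beyond elementary analysis and probability, the proof uses only existence and uniqueness for Lipschitz ODEs.

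\subsection{Preliminaries}

All measures are probability measures on $\R$, and all processes are real-valued. The first three definitions come from~\cite{TSM}.

\begin{definition}\label{def:S}
The class $\mathcal S(P_0,P_1)$ consists of the processes $X_\bullet$ with absolutely continuous paths such that
(i) $(X_0,X_1)\sim P_0\otimes P_1$;
(ii) $\E\big[|X_0|+\int_0^1|\dot X_t|\,dt\big]<\infty$;
(iii) $\E[\dot X_t\mid X_t]=v_t(X_t)$ for a.e.\ $t$, where $v$ is Borel and, for some $K<\infty$, every $v_t$ is $K$-Lipschitz.
Its subclass $\SL(P_0,P_1)$ of \emph{straight-line processes} consists of those whose flow lines are all affine.
\end{definition}

In~\cite{TSM} the field $v$ is also required to be bounded. We drop this requirement, which only strengthens an impossibility result. The function $|v_t(0)|\le\E|\dot X_t|+K\,\E|X_t|$ is integrable in $t$, so the Cauchy--Lipschitz theorem in Carath\'eodory's form~\cite[Section~I.5]{Hale} applies: exactly one flow line, defined on all of $[0,1]$, passes through each point of $[0,1]\times\R$. Distinct flow lines therefore keep their order, and each $\phi_t$ is an increasing bijection of $\R$.

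\begin{definition}
For a process with continuous paths and $\delta\ge0$, put $\kappa(\delta)=\sup_{|t-s|\le\delta}|X_t-X_s|$, where $s,t\in[0,1]$. Given $A,\alpha,\beta>0$, the process belongs to $\CC$ if
\begin{equation}\label{eq:class}
\Prob\big(\kappa(\delta)\ge\theta\big)\le A\,\delta^\alpha/\theta^\beta\qquad\text{for all }\delta,\theta>0 .
\end{equation}
\end{definition}

\begin{definition}
Given $C,\gamma>0$, we call $P$ \emph{$(C,\gamma)$-Frostman} if $P\big((x-r,x+r)\big)\le Cr^\gamma$ for all $x\in\R$ and $r>0$.
\end{definition}

The last definition isolates the only property of the target that we use.

\begin{definition}\label{def:gap}
Let $\epsilon\ge0$, $m\in\R$ and $g,w_0,w_1>0$. We say that $P$ has an \emph{$\epsilon$-gap with data $(m,g,w_0,w_1)$} if
\[
P\big((-\infty,m-g]\big)\ge w_0,\qquad P\big((m-g,m+g)\big)\le\epsilon,\qquad P\big([m+g,\infty)\big)\ge w_1 .
\]
\end{definition}

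\section{Occupation times of straight-line processes}\label{sec:occupation}

This section relates the sample paths of a process to its flow lines; Appendix~\ref{app:occupation} contains the proofs. We begin with the familiar fact that the flow reproduces the marginals.

\begin{lemma}\label{lem:marginals}
If $X_\bullet\in\mathcal S(P_0,P_1)$, then $X_t$ and $\phi_t(X_0)$ have the same law for every $t\in[0,1]$.
\end{lemma}

This is usually deduced from uniqueness for the continuity equation~\cite[Section~8.1]{AGS}, as in~\cite{Liu,TSM}. On the line it says that flow lines are quantile curves, a well-known viewpoint (see~\cite{BJ}), and we verify it directly. The next statement is the key estimate.

\begin{proposition}[Crossing inequality]\label{prop:crossing}
Let $P_1$ have an $\epsilon$-gap with data $(m,g,w_0,w_1)$, let $X_\bullet\in\SL(P_0,P_1)$, and put $z=\phi_1^{-1}(m)$. Then there is a random variable $L\ge0$ such that
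\begin{equation}\label{eq:key}
\E L\le\epsilon\qquad\text{and}\qquad \Prob\Big(|X_0-z|\le\kappa\big(\kappa(L)/g\big)\Big)\ge w_0w_1 .
\end{equation}
\end{proposition}

Figure~\ref{fig:crossing} shows the idea. We take $L$ to be the time spent between the flow lines that end at $m$ and $m+g$. A crossing completed at time $u$ covers a distance of at least $gu$ in time at most $L$, so $u\le\kappa(L)/g$. Up to time $u$ the path has moved by at most $\kappa(u)$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=7cm,y=1.4cm]
\fill[red!15] (0,0)--(1,0.3)--(1,1.5)--(0,0.15)--cycle;
\draw[thick] (0,1.9)--(0,-0.8)--(1,-0.8);
\draw (0,0) node[left]{$a_0=z$}--(1,0.3) node[right]{$a_1=m$};
\draw (0,0.15)--(1,1.5) node[right]{$b_1=m+g$};
\draw[blue,very thick] plot[smooth] coordinates
 {(0,-0.5) (0.15,-0.35) (0.3,0.09) (0.43,0.42) (0.55,0.8925) (0.75,1.5) (1,1.8)};
\node[left] at (0,-0.5) {$X_0$};
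\draw[dashed] (0.3,0.09)--(0.3,-0.8) node[below]{$s$};
\draw[dashed] (0.55,0.8925)--(0.55,-0.8) node[below]{$u$};
\node[below] at (0,-0.8) {$0$};
\node[below] at (1,-0.8) {$1$};
\node at (0.8,0.65) {\small low-go zone};
\end{tikzpicture}
\caption{A sample path crossing from the flow line $a$ to the flow line $b$ during $[s,u]$.}
\label{fig:crossing}
\end{figure}

\begin{remark}
The direction of crossing matters, because a descending zone can sweep over a path that is at rest. We use upward crossings when the flow line from $z$ to $m$ rises, and downward crossings when it falls. As a result we need no bound on the slopes of the flow lines or on the location of $P_0$.
\end{remark}

\section{Impossibility}\label{sec:impossibility}

Each one-dimensional obstruction in~\cite{TSM} follows from~\eqref{eq:key} in a few lines, which are given in Appendix~\ref{app:impossibility}.

\subsection{Disconnected support}

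When $\epsilon=0$ the occupation time vanishes, and~\eqref{eq:key} gives $P_0$ an atom at $z$. The flow would carry this atom into the empty gap.

\begin{proposition}\label{prop:disconnected}
If $P_1$ has a $0$-gap, then $\SL(P_0,P_1)=\emptyset$ for every $P_0$.
\end{proposition}

The case $P_0=P_1$ contains the first theorem of~\cite[Section~4.1]{TSM}.

\subsection{Connected support}

When $\epsilon$ is small but positive, the atom is replaced by a short interval of substantial mass, and the Frostman condition forbids this.

\begin{theorem}\label{thm:main}
Let $A,\alpha,\beta,C,\gamma,g,w_0,w_1>0$, and set
\begin{equation}\label{eq:constants}
q=\frac{w_0w_1}{5},\qquad
r=\Big(\frac qC\Big)^{1/\gamma},\qquad
\tau=\Big(\frac{q\,r^\beta}{A}\Big)^{1/\alpha},\qquad
\delta=\Big(\frac{q\,(g\tau)^\beta}{A}\Big)^{1/\alpha},\qquad
\epsilon_0=q\,\delta .
\end{equation}
If $P_0$ is $(C,\gamma)$-Frostman and $P_1$ has an $\epsilon$-gap with data $(m,g,w_0,w_1)$ for some $m\in\R$ and $\epsilon\le\epsilon_0$, then
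\[
\SL(P_0,P_1)\cap\CC=\emptyset .
\]
\end{theorem}

The constants are chosen so that each of the bounds $L\le\delta$, $\kappa(\delta)<g\tau$ and $\kappa(\tau)<r$ fails with probability at most $q$. Together they give $\kappa(\kappa(L)/g)<r$, whereas $|X_0-z|<r$ has probability at most $q$.

We now state the result in the language of~\cite{TSM}. There, $P_1$ has \emph{$\epsilon$-disconnected support} on $S_0,S_1$ if these are bounded open sets of positive mass, with disjoint closed convex hulls, and $P_1(S_0)+P_1(S_1)\ge1-\epsilon$.

\begin{corollary}[Main theorem of~\cite{TSM}]\label{cor:TSM}
Let $P_0$ be $(C,\gamma)$-Frostman, and let $P_1$ have $\epsilon$-disconnected support on $S_0,S_1$ with $P_1(S_i)\ge w_i>0$. For all $A,\alpha,\beta>0$ there is $\epsilon_0>0$, depending only on $A,\alpha,\beta,C,\gamma$, the product $w_0w_1$ and $\operatorname{dist}(S_0,S_1)$, such that $\epsilon\le\epsilon_0$ implies $\SL(P_0,P_1)\cap\CC=\emptyset$.
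\end{corollary}

\begin{remark}
The statement in~\cite{TSM} further assumes that both measures are absolutely continuous, that $P_0$ charges every set of positive Lebesgue measure, and that $P_1$ does so inside $S_0$ and $S_1$. None of this is needed. It also takes $w_i=P_1(S_i)$, which ties $\epsilon$ to the weights through $\epsilon\ge1-w_0-w_1$. Our $w_i$ are only lower bounds, so the threshold stays fixed along a family of targets with $\epsilon\to0$.
\end{remark}

This uniformity yields both Gaussian mixture examples of~\cite[Section~4.2]{TSM}.

\begin{corollary}\label{cor:mixture}
Fix $A,\alpha,\beta>0$, means $\mu_0<\mu_1$, and $p_0,p_1>0$ with $p_0+p_1=1$. Let $P=p_0\,\mathcal N(\mu_0,\sigma_0^2)+p_1\,\mathcal N(\mu_1,\sigma_1^2)$. For all sufficiently small $\sigma_0,\sigma_1>0$, the class $\CC$ meets neither $\SL(\mathcal N(0,1),P)$ nor $\SL(P,P)$.
\end{corollary}

\section{Conclusion and discussion}

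The multi-modal obstruction reduces to the inequality $|X_0-z|\le\kappa(\kappa(L)/g)$ for crossing paths, and each hypothesis has one job. Straightness provides the width $gt$, and independence provides the crossings. The gap makes $L$ small, the class $\CC$ then makes the right-hand side small, and the Frostman condition keeps the left-hand side from being small.

\paragraph{Open questions.}
\begin{enumerate}
\item \emph{Find the optimal threshold.} We chose~\eqref{eq:constants} for simplicity and do not claim that it is sharp.
\item \emph{Treat connected supports in $d>1$.} This question from~\cite{TSM} is not settled here. Our lower bound on the width of the zone relies on the order of the real line.
\end{enumerate}

\appendix

\section{Proofs for Section~\ref{sec:occupation}}\label{app:occupation}

\begin{proof}[Proof of Lemma~\ref{lem:marginals}]
Fix $x\in\R$ and put $Y_s=X_s-\phi_s(x)$. For a.e.\ $s$,
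\[
\big|\E[\dot Y_s\mid X_s]\big|=\big|v_s(X_s)-v_s(\phi_s(x))\big|\le K|Y_s| .
\]
Take $h\in C^1(\R)$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Apply the chain rule and Fubini's theorem, which Definition~\ref{def:S}(ii) permits, and then condition on $X_s$:
\[
\big|\E h(nY_t)-\E h(nY_0)\big|
=\Big|\int_0^t\E\big[n\,h'(nY_s)\,\dot Y_s\big]\,ds\Big|
\le K\|h'\|_\infty\int_0^1\Prob\big(0<Y_s<\tfrac1n\big)\,ds .
\]
Letting $n\to\infty$, bounded convergence gives $\Prob(Y_t\le0)=\Prob(Y_0\le0)$. As $\phi_t$ is increasing, this reads
\[
\Prob\big(X_t\le\phi_t(x)\big)=\Prob(X_0\le x)=\Prob\big(\phi_t(X_0)\le\phi_t(x)\big).
\]
Since $\phi_t$ is onto, the two distribution functions agree everywhere.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:crossing}]
We may assume $z\le m$. Otherwise replace $X_\bullet$ by $-X_\bullet$: this reflects the endpoint laws, the flow lines, $z$ and $m$, swaps $w_0$ with $w_1$, and leaves $g$, $\kappa$ and $|X_0-z|$ unchanged.

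\medskip\noindent\textbf{Step 1: Occupation time.}
Let $a$ and $b$ be the flow lines with $a_1=m$ and $b_1=m+g$. They are affine and $a<b$, so
\[
b_t-a_t=(1-t)(b_0-a_0)+gt\ge gt .
\]
Moreover $a$ is nondecreasing, because $a_0=z\le m=a_1$. Define
\[
L=\int_0^1\mathbf 1\{a_t<X_t<b_t\}\,dt .
\]
By Lemma~\ref{lem:marginals}, $\Prob(a_t<X_t<b_t)$ does not depend on $t$. At $t=1$ it is at most $\epsilon$, so $\E L\le\epsilon$.

\medskip\noindent\textbf{Step 2: Many paths cross.}
Let $B=\{X_0\le a_0,\ X_1\ge b_1\}$. By independence and Lemma~\ref{lem:marginals},
\[
\Prob(B)=\Prob(X_0\le a_0)\,\Prob(X_1\ge b_1)=\Prob(X_1\le m)\,\Prob(X_1\ge m+g)\ge w_0w_1 .
\]

\medskip\noindent\textbf{Step 3: Crossing paths start near $z$.}
Fix a continuous path in $B$. Let $u$ be the first time it meets $b$, and let $s$ be the last time before $u$ at which it meets $a$. Both exist by the intermediate value theorem. On $(s,u)$ the path lies strictly between $a$ and $b$, so $u-s\le L$. Since $a_0\le a_s\le a_u<b_u=X_u$, we obtain
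\begin{gather*}
gu\le b_u-a_u\le b_u-a_s=X_u-X_s\le\kappa(L),\\
|X_0-z|=a_0-X_0\le X_u-X_0\le\kappa(u)\le\kappa\big(\kappa(L)/g\big).
\end{gather*}
With Steps 1 and 2, this proves~\eqref{eq:key}.
\end{proof}

\section{Proofs for Section~\ref{sec:impossibility}}\label{app:impossibility}

\begin{proof}[Proof of Proposition~\ref{prop:disconnected}]
Suppose $X_\bullet\in\SL(P_0,P_1)$. In~\eqref{eq:key} we have $L=0$ almost surely, and $\kappa(0)=0$, so $\Prob(X_0=z)\ge w_0w_1$. But Lemma~\ref{lem:marginals} gives $\Prob(X_0=z)=P_1(\{m\})=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $X_\bullet\in\SL(P_0,P_1)\cap\CC$, and take $z$ and $L$ from Proposition~\ref{prop:crossing}. With the constants~\eqref{eq:constants}, each of the events
\begin{equation}\label{eq:events}
\{L>\delta\},\qquad\{\kappa(\delta)\ge g\tau\},\qquad\{\kappa(\tau)\ge r\},\qquad\{|X_0-z|<r\}
\end{equation}
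has probability at most $q$: the first by Markov's inequality, the next two by~\eqref{eq:class}, and the last by the Frostman condition. If none of them occurs, then
\[
\kappa\big(\kappa(L)/g\big)\le\kappa\big(\kappa(\delta)/g\big)\le\kappa(\tau)<r\le|X_0-z| .
\]
Hence~\eqref{eq:key} gives $5q=w_0w_1\le4q$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:TSM}]
The closed convex hulls of $S_0$ and $S_1$ are disjoint compact intervals, so after relabelling $\sup S_0<\inf S_1$. Write $(\sup S_0,\inf S_1)=(m-g,m+g)$, so that $g=\frac12\operatorname{dist}(S_0,S_1)$. This interval misses $S_0\cup S_1$ and therefore has $P_1$-mass at most $\epsilon$. Thus $P_1$ has an $\epsilon$-gap with data $(m,g,w_0,w_1)$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mixture}]
Take $m=(\mu_0+\mu_1)/2$, $g=(\mu_1-\mu_0)/4$ and $w_i=p_i/2$, none of which depends on $\sigma_0,\sigma_1$. By Chebyshev's inequality, $P$ has an $\epsilon$-gap with these data and $\epsilon=\max_i\sigma_i^2/g^2$. Since $\mathcal N(0,1)$ is $(1,1)$-Frostman, Theorem~\ref{thm:main} gives the first claim.

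If $P_0=P_1=P$, then $z=m$ by Lemma~\ref{lem:marginals}, because the distribution function of $P$ is strictly increasing. Repeat the proof of Theorem~\ref{thm:main} with $r=g$, defining $\tau,\delta,\epsilon_0$ from this $r$ by~\eqref{eq:constants}. The Frostman condition was used only for the last event in~\eqref{eq:events}, which now has probability at most $\epsilon$. The same contradiction follows once $\epsilon\le\min(q,\epsilon_0)$.
\end{proof}

\end{document}
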